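# Hedge on a continuum: a short proof of the regret bound for uniformly fat sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker repeatedly draws an action from a compact set $S\subset\mathbb R^n$ and faces $L$-Lipschitz losses with values in $[0,M]$. Krichene [2014] proved that if $S$ is uniformly fat, then the Hedge algorithm, started from the uniform distribution and suitably tuned, has regret $O(\sqrt{t\log t})$. We give a short, self-contained proof of this theorem, with the same constants, for every non-increasing sequence of positive learning rates. The proof follows a single quantity, the $L^\eta$ norm of the exponentiated regret, and bounds it once from above and once from below. The ingredients are classical, and the contribution is the shorter derivation.

## 1 Introduction

On each iteration $t\ge1$, a decision maker selects a distribution $\pi^{(t)}$ on an action set $S$, knowing only the past losses. A loss function $\ell^{(t)}:S\to[0,M]$ is then revealed. The instantaneous regret against an action $s$ and the cumulative regret are

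$$
r^{(t)}(s)=\mathbb E_{\pi^{(t)}}[\ell^{(t)}]-\ell^{(t)}(s),
\qquad
R^{(t)}=\sup_{s\in S}\sum_{\tau=1}^t r^{(\tau)}(s).
$$

The goal is to make $R^{(t)}$ sublinear in $t$ for every admissible sequence of losses.

For finite $S$, the Hedge algorithm of Freund and Schapire [1997] achieves this. For convex $S$, Zinkevich [2003] treats convex losses and Hazan et al. [2007] treat exp-concave losses. Maillard and Munos [2010] study Lipschitz losses that need not be convex. Krichene [2014] also drops convexity of $S$, asking only that each point lie in a convex subset of relative volume at least $v$. The resulting theorem was published in Krichene et al. [2015]. Our numbering and comparisons refer to the 2014 manuscript.

Later analyses place the result in larger frameworks. These include dual averaging in function spaces [Krichene, 2015, Balandat et al., 2016] and, for convex $S$, inexact feedback [Héliou et al., 2020]. For convex sets and losses, Balsubramani [2026] obtains the same rate from an exact entropy decomposition.

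Our proof views $e^{R^{(t)}}$ as the supremum of a function $w_t$. Hedge controls the $L^{\eta_t}$ norm of $w_t$, where $\eta_t$ is the learning rate, and fatness shows that the supremum is not much larger than this norm.

Both halves have predecessors. Handling decreasing rates by Jensen's inequality is an idea found in Kalnishkan and Vyugin [2005] and Györfi and Ottucsák [2007]. The closest argument to our Lemma 1 is that of Chernov and Zhdanov [2010], rewritten for Hedge on a finite set by Chernov [2010]. Shrinking a convex set toward the comparator comes from Blum and Kalai [1999], and is used by Hazan et al. [2007] and Krichene [2014]. Table 1 compares the arguments.

| | Krichene [2014] | Krichene [2015] | Chernov [2010] | This note |
|---|---|---|---|---|
| Action set | uniformly fat | uniformly fat | finite | uniformly fat |
| Quantity followed | log-partition function | Fenchel conjugate | compensated weights | $\lVert w_t\rVert_{\eta_t}$ |
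| One iteration | Hoeffding's lemma | convex duality | Hoeffding's lemma | Hoeffding's lemma |
| Change of rate | derivative and KL divergence | derivative and convexity | Jensen's inequality and an invariant | monotonicity of norms |

*Table 1: Analyses of Hedge and dual averaging with decreasing learning rates.*

Section 2 bounds the norm from above. Section 3 bounds it from below, which proves the theorem, and then records some consequences. Section 4 says what has been simplified and what has not.

## 2 A regret bound on probability spaces

In this section, $(S,\mu)$ is any probability space and the losses $\ell^{(t)}:S\to[0,M]$ are measurable. Fix learning rates $\eta_1\ge\eta_2\ge\dots>0$.

**Algorithm 1** (Hedge with initial distribution $\mu$). On iteration $t$, play

$$
\pi^{(t)}(ds)\ \propto\ \exp\Big(-\eta_t\sum_{\tau<t}\ell^{(\tau)}(s)\Big)\,\mu(ds).
\tag{1}
$$

Define

$$
w_t(s)=\exp\Big(\sum_{\tau=1}^t r^{(\tau)}(s)\Big),
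\qquad
\|w\|_\eta=\Big(\int_S w^\eta\,d\mu\Big)^{1/\eta}\quad(\eta>0),
$$

so that $w_0=1$ and $R^{(t)}=\log\sup_S w_t$. We call $\|\cdot\|_\eta$ a norm even when $\eta<1$, since the triangle inequality is never used.

We need two textbook facts.

**(a)** If $\log w$ is bounded, then $\|w\|_\eta$ is non-decreasing in $\eta$.

**(b)** (Hoeffding [1963].) If $r$ has mean zero and takes values in an interval of length $M$, then $\mathbb E\,e^{\eta r}\le e^{\eta^2M^2/8}$.

For completeness, both follow from one computation. Let $f$ be a bounded random variable and put $\varphi(\eta)=\log\mathbb E\,e^{\eta f}$. Then $\varphi(0)=0$, $\varphi'(0)=\mathbb Ef$, and $\varphi''(\eta)$ is the variance of $f$ under the law reweighted by $e^{\eta f}$. Hence $\varphi$ is convex and $\varphi(\eta)/\eta$ is non-decreasing, which is (a) when $f=\log w$. When $f=r$, the variance is at most the mean squared distance to the midpoint of the interval. So $\varphi''\le M^2/4$, and Taylor's formula gives (b).

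**Lemma 1** (Norm of the exponentiated regret). *For all $t\ge1$, Algorithm 1 satisfies*

$$
\|w_t\|_{\eta_t}\le\exp\Big(\frac{M^2}{8}\sum_{\tau=1}^t\eta_\tau\Big).
$$

*Proof.* The terms $\mathbb E_{\pi^{(\tau)}}[\ell^{(\tau)}]$ do not depend on $s$, so (1) says that $\pi^{(t)}\propto w_{t-1}^{\eta_t}\,\mu$. Also, $w_t=w_{t-1}e^{r^{(t)}}$, where $r^{(t)}$ has mean zero under $\pi^{(t)}$ and takes values in an interval of length $M$. Setting $\eta_0=\eta_1$, we get from (a) and (b)

$$
\|w_t\|_{\eta_t}
=\|w_{t-1}\|_{\eta_t}\Big(\mathbb E_{\pi^{(t)}}e^{\eta_t r^{(t)}}\Big)^{1/\eta_t}
\le\|w_{t-1}\|_{\eta_{t-1}}\;e^{M^2\eta_t/8}.
$$

Iterate down to $\|w_0\|_{\eta_0}=1$. $\square$

## 3 Sublinear regret

From here on, $S\subset\mathbb R^n$ is nonempty and compact, with diameter $D$. Every loss $\ell^{(t)}:S\to[0,M]$ is $L$-Lipschitz, and $M>0$.

### 3.1 On uniformly fat sets

**Definition 1** (Uniform fatness, after Krichene [2014]). Let $S$ have positive Lebesgue measure, and let $\mu$ be the uniform distribution on $S$. For $v\in(0,1]$, the set $S$ is *$v$-uniformly fat* if every $s\in S$ satisfies

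$$
\sup\{\mu(K):K\text{ convex},\ s\in K\subseteq S\}\ge v.
$$

**Theorem 1** (Hedge on uniformly fat sets). *Let $S$ be $v$-uniformly fat, and let the losses be $L$-Lipschitz with values in $[0,M]$. Run Algorithm 1 from the uniform distribution, with any positive non-increasing learning rates. Then for all $t\ge1$,*

$$
R^{(t)}\le\frac{M^2}{8}\sum_{\tau=1}^t\eta_\tau+LD+\frac{n\log t-\log v}{\eta_t}.
\tag{2}
$$

*Proof.* Take any $s\in S$ and any convex $K$ with $s\in K\subseteq S$ and $\mu(K)>0$. The set $A=s+\frac1t(K-s)$ is contained in $K$, has measure $t^{-n}\mu(K)$, and lies within distance $D/t$ of $s$. Since $\log w_t$ is $tL$-Lipschitz, we have $w_t\ge e^{-LD}w_t(s)$ on $A$. Integrating over $A$ alone and applying Lemma 1 gives

$$
\Big(\frac{\mu(K)}{t^n}\Big)^{1/\eta_t}e^{-LD}\,w_t(s)
\ \le\ \|w_t\|_{\eta_t}
\ \le\ \exp\Big(\frac{M^2}{8}\sum_{\tau=1}^t\eta_\tau\Big).
\tag{3}
$$

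Taking the supremum over $K$ lets us replace $\mu(K)$ by $v$. Taking the supremum over $s$, and then logarithms, gives (2). $\square$

### 3.2 Choice of learning rates

The bounds of Krichene [2014] for Lipschitz losses on fat sets now follow by substitution.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(i) If $\eta_t=\theta t^{-\alpha}$ with $\theta>0$ and $\alpha\in(0,1)$, then*

$$
\frac{R^{(t)}}{t}\le\frac{M^2\theta}{8(1-\alpha)}\,\frac1{t^\alpha}+\frac{LD}{t}+\frac{n\log t-\log v}{\theta\,t^{1-\alpha}}.
$$

*(ii) If $\eta_t=\eta$ is constant, then*

$$
\frac{R^{(t)}}{t}\le\frac{M^2\eta}{8}+\frac{LD}{t}+\frac{n\log t-\log v}{\eta t}.
$$

*For a horizon $T\ge2$, the choice $\eta=M^{-1}\sqrt{8(n\log T-\log v)/T}$ gives*

$$
\frac{R^{(T)}}{T}\le\frac{LD}{T}+M\sqrt{\frac{n\log T-\log v}{2T}}.
$$

*(iii) If $\eta_t=\frac2M\sqrt{c_t/t}$, where $c_t=n(1+\log t)-\log v$, then for all $t\ge1$,*

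$$
R^{(t)}\le LD+M\sqrt{t\,c_t}=O\big(\sqrt{t\log t}\big).
$$

*Proof.* For (i), use $\sum_{\tau\le t}\tau^{-\alpha}\le t^{1-\alpha}/(1-\alpha)$ in (2). Part (ii) is immediate from (2).

In (iii), the rates are non-increasing because $(1+\log t)/t$ and $1/t$ are non-increasing on $[1,\infty)$. Since $c_\tau\le c_t$ for $\tau\le t$, and $\sum_{\tau\le t}\tau^{-1/2}\le2\sqrt t$, the first term of (2) is at most $\frac M2\sqrt{tc_t}$. The last term is at most $c_t/\eta_t=\frac M2\sqrt{tc_t}$. $\square$

Parts (i) and (ii) are Lemma 4 and Corollary 5 of Krichene [2014]. Convex sets of positive volume have $v=1$, which recovers Corollaries 3 and 4 of that paper. Part (iii) needs neither a horizon nor a doubling trick. Rates of this order also appear in Balandat et al. [2016].

### 3.3 On arbitrary compact sets

This subsection is not needed for Theorem 1. Krichene [2014] asks whether fatness is necessary. The same proof shows that it can be dropped if we are free to choose the initial distribution.

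Let $K$ be the convex hull of $S$, and let $\lambda$ be the uniform distribution on $K$ within its affine hull. Fix a sequence that is dense in $S$, and define a Borel map $P:K\to S$ as follows. For $u\in S$, set $P(u)=u$. For $u\notin S$, let $P(u)$ be the first term of the sequence within distance $2\operatorname{dist}(u,S)$ of $u$.

**Proposition 1.** *Let $S\subset\mathbb R^n$ be nonempty and compact, and let the losses be $L$-Lipschitz with values in $[0,M]$. Run Algorithm 1 from $\mu=\lambda\circ P^{-1}$, with positive non-increasing learning rates. Then for all $t\ge1$,*

$$
R^{(t)}\le\frac{M^2}{8}\sum_{\tau=1}^t\eta_\tau+3LD+\frac{n\log t}{\eta_t}.
$$

*Proof.* For $s\in S$ and $u\in K$, we have $|P(u)-s|\le2\operatorname{dist}(u,S)+|u-s|\le3|u-s|$. The set $K$ has diameter $D$, so $P$ maps $s+\frac1t(K-s)$ into

$$
A=\{s'\in S:|s'-s|\le3D/t\}.
$$

Hence $\mu(A)\ge t^{-\dim K}\ge t^{-n}$. Moreover, $w_t\ge e^{-3LD}w_t(s)$ on $A$. Thus (3) holds with $1$ in place of $\mu(K)$ and $3LD$ in place of $LD$, and the bound follows as before. $\square$

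With the rates of Corollary 1(iii) for $v=1$, the regret is again $O(\sqrt{t\log t})$. The finite covers of Krichene [2014, Section 4] already give this rate for a fixed horizon, whereas here one initial distribution serves all horizons. The use of $P$ is in the spirit of the nearest-point reduction of Cutkosky and Orabona [2018].

## 4 Comparison with earlier proofs

The original proof consists of four lemmas. It sums the increments of a log-partition function $\xi(\eta,\cdot)$, rearranges the sum to isolate the changes of rate, differentiates $\xi$ in $\eta$, and determines the sign of the derivative from a Kullback–Leibler divergence. It then chooses minimizers of the cumulative loss and builds a sequence of sets around them, first for convex $S$ and then for fat $S$.

Our quantity is closely related to that potential: $\log\|w_t\|_\eta$ is the decision maker's cumulative loss minus $\xi(\eta,\sum_{\tau\le t}\ell^{(\tau)})$. Written as a norm, however, its monotonicity in $\eta$ is a textbook fact, and the analysis over time reduces to the one-line recursion in Lemma 1. The geometry reduces to the left-hand inequality of (3), and no minimizer is needed.

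The dual averaging proofs cover other regularizers as well. In exchange, they need Fenchel conjugates in a function space, strong convexity of the regularizer, and the duality between strong convexity and smoothness. None of these is used here.

The strongest competitor is the proof obtained by extending Chernov [2010] from sums to integrals and appending the shrinking argument. That proof builds the accumulated Hoeffding error into the weights and raises them to the power $\eta_t/\eta_{t-1}$. It then rewrites the algorithm in terms of the new weights and uses an inductive invariant to bound the normalizing constant. In Lemma 1, the normalizing constant is exactly $\|w_{t-1}\|_{\eta_t}^{\eta_t}$ and factors out, so these steps disappear.

The saving over this last route is modest, and it is one of derivation only. Both routes rest on the same three facts: Hoeffding's lemma, Jensen's inequality and the scaling of volume. We have not eliminated any of the three, and we claim no new inequality.

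## 5 Conclusion

For bounded Lipschitz losses on a uniformly fat compact set, the regret bound for Hedge started from the uniform distribution is the two-sided estimate (3). This is the shortest complete proof of the theorem that we know. It keeps the original constants and allows any positive non-increasing learning rates.

Convexity of $K$ was used only to ensure that $s+\frac1t(K-s)\subseteq S$. Theorem 1 therefore remains valid if Definition 1 allows compact sets $K$ that are star-shaped about $s$. The factor $\log t$ comes solely from the volume of this shrunken set, and we have not examined whether Hedge can avoid it.
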